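# The Local Limit of the ReLU Transition Graph in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of the ReLU Transition Graph (RTG) are the activation patterns that a network realizes. We determine the neighbourhood of a typical node for Gaussian networks of any fixed depth whose widths are proportional to the input dimension and more than twice as large. Near such a node, realizability is decided by a single linear inequality. The node carries an exponentially distributed budget, each neuron independently carries a cost and a refund, and a set of neurons can be switched exactly when its net cost is within the budget. All the laws are explicit. As consequences we obtain the degree distribution, the bulk Laplacian spectrum, and the process of degrees seen by a random walk. Depth is invisible at one node, but visible across one edge. With one hidden layer the results describe a single random network. With several they describe expected counts of regions.

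## I. Introduction

A ReLU network with $n$ hidden neurons and $d$ inputs has $2^n$ conceivable activation patterns. When $d/n$ stays bounded below $1/2$, a Gaussian network realizes an exponentially small fraction of them. Dhayalkar [1], [2] proposed to study the realized patterns as a graph inside the hypercube, the *ReLU Transition Graph*. The structural arguments of [1] treat this graph as a random subgraph whose edges at a node appear independently. This leads to a predicted binomial degree distribution and to a heuristic for expansion.

We identify the correct local model. Take a typical node and any fixed number of neurons, in any layers. In the high-dimensional limit there are a *budget* $U$ and independent pairs $(X_i,Y_i)$ with the following property. The neurons of a set $S_0$ can be brought to zero and those of a disjoint set $S_1$ switched, with all other signs unchanged, if and only if

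$$\sum_{i\in S_0\cup S_1}X_i\;<\;U+\sum_{i\in S_1}Y_i. \tag{1}$$

Thus the nodes of the RTG are locally a half-space of the hypercube. The same inequality describes its edges and all faces of bounded codimension.

"Typical" refers to the expected number of nodes with a given property, divided by the expected number of nodes. With one hidden layer the number of nodes is deterministic, so this is a uniform node of an ordinary random network. With several layers, networks are weighted by their number of regions. We make no claim about unweighted deep networks.

**Contributions.**

- We prove the local limit (1) for every fixed depth (Theorem IV.8). Each layer enters through one explicit correlation coefficient.
- We deduce that the degrees along a random walk converge to an explicit Markov chain. The degree law depends only on $d/n$, and it is not binomial (Corollary IV.9).
- We compute the effect of depth on edges. In particular, facet adjacency and Hamming adjacency, which [1] identifies, differ on a positive fraction of pairs in every hidden layer but the last (Corollary IV.10).

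## II. Related Work

*a) Region counts and region graphs.* Expected region counts are studied in [3], [4], and average facet numbers in [5]. Gaines and Bi [6] study the average degree and diameter of the region graph. They observe experimentally that its degree distribution is skewed to the right and peaks just below $2d$. Isoperimetry for one hidden layer is studied in [7], [8].

*b) Random cells.* With one hidden layer, a typical region is a Schläfli cone in homogeneous coordinates. Its expected face numbers go back to Cover [9] and Cover and Efron [10]. Their behaviour in proportional dimension was found by Hug and Schneider [11] and by Godland, Kabluchko and Thäle [12]. Distributional limits are known for fixed $d$ [13] and for fixed $n-d$ [14]. These results concern one cell of a flat arrangement.

*c) Borrowed ideas.* Averaging over signs is Wendel's argument [15], and a related symmetrization for networks appears in [16]. The nearest-point bijection of Lemma IV.1 is known [17]. Gaussian width was used to control cell diameters in [18]. Our union bound over subspaces is the usual proof of restricted isometry [19]. Removing a few neurons and reinserting them follows the cavity method for the perceptron [20].

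*d) Contributions in context.* To our knowledge, the joint law of neighbouring regions has not been determined in this regime, even for one hidden layer. Depth adds two difficulties. An active neuron is not independent of the other constraints, and switching it moves every later hyperplane. Propositions IV.5 and IV.7 resolve these in turn.

## III. Preliminaries and Definitions

**Definition III.1 (Gaussian ReLU Network).** Fix $L\ge1$ and $\beta>0$. The preactivations at $x\in\mathbb R^d$ are
$$z^1=W_1x+b_1,\qquad z^{\ell+1}=W_{\ell+1}(z^\ell)_++b_{\ell+1},$$
with $z^\ell\in\mathbb R^{m_\ell}$ for $\ell\le L$, and $m_0=d$. All parameters are independent. The entries of $W_\ell$ are $N(0,2/m_{\ell-1})$ and the biases are $N(0,\beta^2)$.

Throughout, $d\to\infty$ and $m_\ell/d\to\mu_\ell\in(2,\infty)$. Put $n=m_1+\dots+m_L$ and
$$\alpha=\lim\frac dn,\qquad \rho=\frac{\alpha}{1-\alpha},\qquad \lambda=\frac{1-\rho^2}{2\rho^2},\qquad \kappa_\ell=\Big(1-\frac{2\rho}{\mu_\ell}\sum_{j>\ell}\mu_j\Big)^{1/2}.$$
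Then $0<\rho<1$, $\kappa_L=1$, and $0<\kappa_\ell<1$ for $\ell<L$. We write $\ell(i)$ for the layer of neuron $i$, and $\Phi(n,d)=\sum_{j\le d}\binom nj$.

**Definition III.2 (RTG [2]).** A vector in $\{-,0,+\}^n$ is *realized* if it equals $\operatorname{sign}z(x)$ for some $x$. The nodes of the RTG are the realized vectors without zeros, and $N$ is their number. Two nodes that differ only at $i$ are joined if the vector with $0$ in that position is realized. Almost surely this means that their regions share a facet [21].

**Definition III.3 (Typical Node).** Draw a network and an independent uniform $\sigma\in\{\pm\}^n$, and condition on $\sigma$ being realized. Call the resulting law $\mathbb P^\circ$. Equivalently,
$$\mathbb P^\circ(\mathcal E)=\frac{\mathbb E\,\#\{\text{nodes with property }\mathcal E\}}{\mathbb EN}.$$

**Definition III.4 (Budget Model).** The budget $U$ is exponential with rate $\lambda$. Independently, each neuron of layer $\ell$ draws independent standard Gaussians $Z,Z'$ and sets
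$$u=\begin{cases}|Z|&\text{with probability }1-\alpha,\\-\rho|Z|&\text{with probability }\alpha,\end{cases}\qquad u'=-\kappa_\ell u+\rho\sqrt{1-\kappa_\ell^2}\,Z'.$$
Its *cost* is $X=(u_+)^2$ and its *refund* is $Y=(u'_+)^2$.

Let $\mathcal N_\ell$ be the centred Gaussian law on $\mathbb R^2$ with variances $\rho^2$ and correlation $-\kappa_\ell$. Comparing densities gives
$$\operatorname{Law}(u,u')=2\alpha\,e^{\lambda X}\,\mathcal N_\ell. \tag{2}$$

**Definition III.5 (Frozen Network).** Let $a_0$ be the last coordinate functional on $\mathbb R^{d+1}$. For $\sigma\in\{\pm\}^n$, let $D_\ell$ be the diagonal indicator of the active neurons of layer $\ell$. Set
$$G_1=(W_1,b_1),\qquad G_{\ell+1}=W_{\ell+1}D_\ell G_\ell+b_{\ell+1}a_0 .$$
The *rows* $a_1,\dots,a_n$ of these matrices are linear functionals on $\mathbb R^{d+1}$. The *blocks* are the active rows of each layer $\ell<L$, the inactive rows of each such layer, and the whole last layer. We call $\sigma$ *balanced* if in every layer the number of active neurons is within $n^{2/3}$ of $m_\ell/2$.

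If $\tau_i\in\{0,\sigma_i\}$ for all $i$, induction on the layers shows that $\operatorname{sign}z(x)=\tau$ exactly when $\operatorname{sign}a_i(x,1)=\tau_i$ for all $i$.

Given the earlier layers, the rows of layer $\ell$ are independent standard Gaussian functionals for $|\cdot|_\ell$, where
$$|y|_1^2=\frac2d\sum_{j\le d}y_j^2+\beta^2a_0(y)^2,\qquad |y|_{\ell+1}^2=\frac2{m_\ell}\sum_{i\text{ active in layer }\ell}a_i(y)^2+\beta^2a_0(y)^2.$$
Multiplying a block on the left by an orthogonal matrix changes none of these forms. It therefore preserves the joint law of all rows. We call this *block invariance*.

**Standard tools.** We write w.h.p. for "with probability tending to one", and $c,C$ for positive constants independent of $d$. A Euclidean ball is $\mathbb B(h,t)$, and $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$. The Gaussian width is $w(T)=\mathbb E\sup_Tg$, with $g$ a standard Gaussian functional. We use the following facts [22]–[24].

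- **(F1)** Let $M$ be a standard Gaussian $p\times v$ matrix, with $v/p$ tending to a limit in $(0,1)$. W.h.p. its singular values lie in $[c\sqrt p,C\sqrt p]$, and $v^{-1}\operatorname{tr}(M^\top M)^{-1}=(1+o(1))/(p-v)$.
- **(F2)** The supremum of a centred Gaussian process with variances at most $r^2$ is within $O_P(r)$ of its mean. That mean is monotone in the variances of the increments (Sudakov–Fernique).
- **(F3)** If $T\subset\mathbb B(0,r)$ and $\Gamma$ consists of $j$ independent standard Gaussian functionals, the expected Hausdorff distance from $\operatorname{conv}\Gamma T$ to $\mathbb B(0,w(T))$ is at most $C_jr$ (Dvoretzky–Milman).
- **(F4)** Let $Q$ be a quadratic form of norm at most $1$ in dimension $p$, and let $V$ be a uniform subspace of dimension $v\ge1$. With probability at least $1-C^ve^{-c\varepsilon^2p}$, every unit $y\in V$ satisfies $|Q(y)-\operatorname{tr}Q/p|\le\varepsilon$.
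- **(F5)** If $\varphi$ is $1$-Lipschitz, $\varphi(0)=0$, and the $g_j$ are independent standard Gaussian functionals, then symmetrization and contraction give
$$\mathbb E\sup_{y\in T}\Big|\sum_{j\le p}\big(\varphi(g_j(y))-\mathbb E\varphi(g_j(y))\big)\Big|\le4\sqrt p\;\mathbb E\sup_T|g_1|.$$

For balanced $\sigma$ the rows have a joint density. By (F1) and induction, w.h.p. all the norms $|\cdot|_\ell$ agree up to constant factors, and every block has operator norm $O(\sqrt n)$.

## IV. Theoretical Framework

### A. One cell of a frozen network

In this subsection fix any sequence of balanced patterns, and a set $J$ of $k$ *marked* rows, with $k$ fixed. The other $n'=n-k$ rows define an affine hyperplane arrangement in $\mathbb R^d$. Lengths and orthogonality in $\mathbb R^{d+1}$ refer to $|\cdot|=|\cdot|_L$ unless we say otherwise. Put
$$r=n^{-0.3},\qquad \theta=n^{-0.2},\qquad s=\lceil n^{0.9}\rceil.$$

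**Lemma IV.1 (Nearest Points [17]).** *Almost surely the cells correspond bijectively to the sets $A$ of at most $d$ unmarked rows. Let $x_A$ be the point of the intersection of the hyperplanes in $A$ that is nearest to the origin of $\mathbb R^d$. The cell $R(A)$ has $x_A$ in its closure. Its signs on $A$ depend only on the rows in $A$, and its other signs are those at $x_A$.*

*Proof.* Write $x_A$ as a combination of the normals in $A$. Almost surely no coefficient is zero and no other hyperplane contains $x_A$. Define $R(A)$ by the signs of these coefficients on $A$, and by the signs at $x_A$ elsewhere. It is nonempty because the normals in $A$ are independent. The Karush–Kuhn–Tucker conditions say that it is the unique cell whose closure has nearest point $x_A$. The nearest point of any closed cell is $x_A$, where $A$ is the set of constraints tight there. ∎

Choose $A$ uniformly and independently of the rows, so that $R=R(A)$ is a uniform cell. We call the rows of $A$ the *core*. All other rows, marked or not, are *non-core*. Since $\alpha<1/2$, we have $d-|A|=O_P(1)$. The core contains a fraction $\alpha+o_P(1)$ of every block.

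Let $\widehat R$ be the closed cone over $R\times\{1\}$. Let $x$ be the unit vector in the direction $(x_A,1)$, and put
$$K=\{\delta\perp x:\ x+\delta\in\widehat R\}.$$
This set is convex and contains $0$. When it is bounded, $\widehat R$ is the cone over $x+K$.

**Lemma IV.2 (Cells Are Thin).** *W.h.p. $K\subset\mathbb B(0,r)$. Moreover $w(K)^2$ converges in law to $U$.*

*Proof.* Let $\Gamma$ consist of $j$ fresh standard Gaussian functionals. Let $q_j(R)$ be the probability, over $\Gamma$, that $\ker\Gamma$ meets $\widehat R\setminus\{0\}$. A generic affine subspace of codimension $j$ meets $\Phi(n',d-j)$ cells. Hence
$$\mathbb E\,q_j(R)=\frac{\Phi(n',d-j)}{\Phi(n',d)}\longrightarrow\rho^j. \tag{3}$$

*A larger cell has bounded width.* Let $t=\lfloor\varepsilon n\rfloor$, with $0<\varepsilon<1-2\alpha$ fixed. Delete $t$ uniformly chosen unmarked non-core rows. Let $R'\supset R$ be the resulting cell, which has the same core, and let $K'\supset K$ be its section. A given core and deleted set have joint probability at most
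$$\frac1{\binom{n'}d\binom{n'-d}t}=\frac1{\binom{n'}t\binom{n'-t}d}\le\frac C{\binom{n'}t\,\Phi(n'-t,d)}.$$
So the law of $R'$ is at most $C$ times the law of a uniform cell of a random subarrangement. The count behind (3) gives $\mathbb Eq_j(R')\le C\rho_1^j$, where $\rho_1<1$ and $C$ do not depend on $j$.

Put $w'=w(K'\cap\mathbb B(0,r))$. The vector $\Gamma x$ is standard Gaussian and independent of $\Gamma|_{x^\perp}$. By (F3), $w'\ge b$ implies $q_j(R')\ge(1-o(1))\mathbb P(\chi_j\le b/2)$. Therefore
$$\limsup_{b\to\infty}\ \limsup_{d\to\infty}\ \mathbb P(w'\ge b)\le C\rho_1^j$$
for every $j$. Thus $w'=O_P(1)$.

*The deleted rows cut it down.* The deleted rows of the last layer are standard Gaussian given $x$, $K'$ and the norm. W.h.p. a number $p\ge cnr$ of them satisfy $|a_j(x)|\le r$. For these rows, the functionals $g_j=-\operatorname{sign}(a_j(x))\,a_j|_{x^\perp}$ are still independent and standard Gaussian.

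If $K\not\subset\mathbb B(0,r)$, convexity gives a unit vector $y$ with $ry\in K'$ and $g_j(y)\le1$ for all these $j$. For a fixed unit $y$, however, $\sum_j(g_j(y)-1)_+$ has mean $c_0p$, with $c_0>0$ absolute. By (F5), its deviation from the mean, uniformly over the unit vectors with $ry\in K'$, is $O_P(\sqrt p\,w'/r)$. This is $o_P(p)$ because $nr^3\to\infty$. So w.h.p. no such $y$ exists.

*The law of the width.* Now $w(K)\le w'$ w.h.p., so $w(K)$ is tight. Let $W$ be a subsequential limit, independent of $\chi_j$. The kernel of $\Gamma$ meets the cone exactly when $-\Gamma x\in\Gamma K$. So (F3) and (3) give $\mathbb P(\chi_j\le W)=\rho^j$ for all $j\ge1$.

These equations prescribe all moments of the measure $e^{-t^2/2}\,\mathbb P(W>t)\,dt$ on $(0,\infty)$. That measure has Gaussian tails, so its moments determine it. The variable $\sqrt U$ satisfies the equations, since $\mathbb Ee^{-\lambda\chi_j^2}=(1+2\lambda)^{-j/2}=\rho^j$. ∎

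Put $\kappa(i)=\kappa_{\ell(i)}$ if row $i$ is active, and $\kappa(i)=1$ otherwise.

**Lemma IV.3 (Active Neurons Are Compressed).** *The mean of $a_j(x)^2$ over the non-core rows in the block of $i$ is $(\kappa(i)^2+o_P(1))\,|x|_{\ell(i)}^2$.*

*Proof.* The non-core rows of an inactive block or of the last layer are independent standard Gaussians given all other rows. For them the claim is the law of large numbers.

Consider the active block of a layer $\ell<L$, and let $M$ be the matrix of its $p$ non-core rows. Let $V$ be the common kernel of the core rows in layers up to $\ell$. Put $V_0=V\cap\ker a_0$ and $v=\dim V_0$. Then
$$p=\tfrac12(1-\alpha)m_\ell+o_P(n),\qquad v=\alpha\sum_{j>\ell}m_j+o_P(n),$$
so $1-v/p\to\kappa_\ell^2$ in probability. On $(V_0,|\cdot|_\ell)$ the matrix $M$ is standard Gaussian, and $|y|_{\ell+1}^2=2|My|^2/m_\ell$ there.

Let $V_A\ni x$ be the common kernel of the whole core. Its dimension is $O_P(1)$. Given the layers up to $\ell$, the law of the later rows restricted to $V$ depends only on $|\cdot|_{\ell+1}$ and $a_0$. Hence the $|\cdot|_{\ell+1}$-orthogonal projection of $V_A$ onto $V_0$ is a uniform subspace for that norm. Apply (F4) to the form $|\cdot|_\ell^2$, and evaluate its trace by (F1). The projection $x_0$ of $x$ then satisfies
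$$|Mx_0|^2=(1+o_P(1))\,(p-v)\,|x_0|_\ell^2.$$

It remains to replace $x_0$ by $x$. Given the layers before $L$, the space $V_A$ is uniform inside a subspace of $V$ of dimension at least $cn$. The squared distance to $V_0$ is a bounded form of rank one on $V$. So (F4) gives $|x-x_0|=o_P(1)$. ∎

From now on, for each block, $M$ denotes the matrix of its $p$ non-core rows, scaled so that $h=Mx$ has norm $\sqrt p$. By Lemma IV.3, $\|M\|\le C\sqrt p$ w.h.p. By block invariance, $h$ is uniform on its sphere.

Call a non-core row *near* if $|h_j|\le\theta$, and *far* otherwise. W.h.p. there are $O(n^{0.8})$ near rows, all marked rows are far, and $\max_j|h_j|=O(\sqrt{\log n})$. Let $P$ be the orthogonal projection of $\mathbb R^p$ onto
$$\Lambda=\{v:\ v\perp h,\ v_j=0\text{ for all near }j\}.$$

**Lemma IV.4 (Restricted Isometry).** *W.h.p., in every block, $|PM\delta|=(1+o(1))\sqrt p\,|\delta|$ uniformly over those $\delta\perp x$ at which at most $2s$ core rows are nonzero.*

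*Proof.* For $A'\subset A$ with $|A\setminus A'|=2s$, let $V_{A'}$ be the common kernel of $A'$. There are at most $n^{2s}$ such spaces. Each contains $x$, and w.h.p. each has dimension at most $3s$.

Condition on everything except the core rows of the last layer. Then $V_{A'}$ is uniform inside a space of dimension at least $cn$. Apply (F4) to the bounded form $|M\cdot|^2/p$, with $\varepsilon=n^{-0.01}$. Since $n^{0.98}\gg s\log n$, a union bound covers all $A'$. Thus the form is nearly constant on the unit sphere of each $V_{A'}$, and its value at $x$ is $1$.

By polarization, $\langle M\delta,h\rangle=o(p)|\delta|$ for $\delta\in V_{A'}\cap x^\perp$. So the projection of $M\delta$ onto $h^\perp$ has norm $(1+o(1))\sqrt p\,|\delta|$.

Given $h$, block invariance makes the projection of $MV_{A'}$ onto $h^\perp$ a uniform subspace of $h^\perp$. The form $|P\cdot|^2$ has normalized trace $1-o(1)$ on $h^\perp$. A second application of (F4), with the same union bound, finishes the proof. ∎

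Record the values of the marked rows by the map
$$\zeta(y)=\Big(\frac{a_i(y)}{\kappa(i)\,|y|_{\ell(i)}}\Big)_{i\in J},\qquad y\ne0.$$

**Proposition IV.5 (Cells Project to Balls).** *The angular diameter of $\widehat R$ tends to zero in probability. The set $\zeta(\widehat R\setminus\{0\})$ converges in law, in the Hausdorff metric, to a ball in $\mathbb R^J$ with radius $\sqrt U$ and an independent standard Gaussian centre.*

*Proof.* The first claim is Lemma IV.2. Let $T$ be the compact set of those $\delta\perp x$ for which:

- $|\delta|\le r$, and at most $s$ core rows are nonzero at $\delta$;
- $x+\delta$ satisfies $a_0\ge0$, the core inequalities of $\widehat R$, and $a_j(x)a_j(x+\delta)\ge0$ for every near row $j$.

Then $0\in T$, and Lemma IV.4 applies to all differences of points of $T$.

*Step 1: $K\subset\operatorname{conv}T$ w.h.p.* At a vertex $\delta$ of $K$, at least $d$ constraints are tight. A tight far row has $|(M\delta)_j|>\theta$. So each block has at most $|M\delta|^2/\theta^2=O(n^{0.8})$ tight far rows. The near rows and $a_0$ account for $O(n^{0.8})$ more constraints. Hence at least $d-s$ core rows are tight, and $\delta\in T$.

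*Step 2: resampling the far rows.* In each block replace $M$ by $OM$, where $O$ is an independent uniform orthogonal map of $\Lambda$, extended by the identity. The conditional law given $h$ is invariant under orthogonal maps fixing $h$, and $\Lambda$ is a function of $h$. So the joint law of the rows is unchanged. The norms, $x$, $h$ and $T$ do not change at all.

We condition on the original rows, and let $K$ refer to the new rows. Step 1 still holds w.h.p.

Let $\pi_j$ be the projection onto $\Lambda$ of the $j$th basis vector, and put $o_j=O^\top\pi_j$. Let $\bar h$ be $h$ with its near entries set to zero, so that $|\bar h|^2\ge p(1-\theta^2)$. For far $j$, the basis vector equals $\pi_j+h_j\bar h/|\bar h|^2$. Hence, for $|\delta|\le r$,
$$(OM(x+\delta))_j=h_j\,(1+O(r))+\langle o_j,PM\delta\rangle. \tag{4}$$
Also $\langle\pi_i,\pi_j\rangle=\mathbf 1_{i=j}+O(n^{-1}\log n)$ for far $i,j$.

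*Step 3: selected points of $T$ lie in $K$.* Suppose that $\delta\in T$ depends on the maps $O$ only through the marked vectors $o_i$. Condition on these vectors and on $\delta$.

For an unmarked far row $j$, the vector $o_j$ is the sum of two terms. One has norm $O(n^{-1}\log n)$. The other is uniform on a sphere of radius at most $1$ and dimension at least $p/2$. Since $|PM\delta|\le C\sqrt p\,r$, the last term in (4) exceeds $\theta/2$ in absolute value with probability at most $2e^{-c\theta^2/r^2}$. By a union bound, w.h.p. no unmarked far row changes sign between $x$ and $x+\delta$. So $\delta\in K$ w.h.p.

Apply this to a maximizer over $T$ of a fresh Gaussian functional. With Step 1, it shows that the maxima over $T$ and $K$ agree w.h.p. By (F2), $w(T)=w(K)+o_P(1)$.

*Step 4: the marked rows.* In each block, generate the marked vectors from independent standard Gaussian vectors $g_i\in\Lambda$ by
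$$(o_i)_i=p^{-1/2}\,\Xi\,(g_i)_i,\qquad \Xi=\operatorname{Gram}(\pi_i)^{1/2}\big(\operatorname{Gram}(g_i)/p\big)^{-1/2}=\mathrm{Id}+o_P(1).$$
Then complete $O$ according to its conditional law. Put $\Gamma\delta=(\langle g_i,PM\delta\rangle/\sqrt p)_{i\in J}$, where each coordinate uses its own block.

Fix a unit vector $v\in\mathbb R^J$. By Lemma IV.4, the Gaussian process $\langle v,\Gamma\delta\rangle$ on $T$ has increments of variance $(1+o(1))|\delta-\delta'|^2$. By (F2), its maximum is $w(T)+o_P(1)$. By Steps 1 and 3, this is w.h.p. also its maximum over $K$.

Pointwise convergence of support functions implies Hausdorff convergence. So $\Gamma K$ is within $o_P(1)$ of $\mathbb B(0,w(T))$. By (4) and Lemma IV.3,
$$\zeta(x+\delta)=(h_i)_{i\in J}+\Gamma\delta+o_P(1)\quad\text{uniformly on }K.$$

Finally, $T$ is unchanged by permutations of the non-core rows of a block. These rows are exchangeable, and the empirical law of the entries of $h$ tends to $N(0,1)$. Hence $(h_i)_{i\in J}$ is asymptotically standard Gaussian and independent of $w(T)$. Lemma IV.2 identifies the radius. ∎

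*Interpretation.* A cell is very small, yet each neuron varies across it by an amount of order one. After normalization, that amount is the same in every layer.

### B. From frozen networks to the RTG

Let $\sigma'$ be a uniform sign vector on the unmarked neurons, independent of the network. For $\tau\in\{\pm\}^J$, freeze the network at $(\sigma',\tau)$. Let $R_\tau\subset\mathbb R^d$ be the set on which its unmarked rows have signs $\sigma'$.

**Lemma IV.6 (Sign Averaging).** *We have $\mathbb P(R_\tau\neq\emptyset)\sim2^{-n'}\Phi(n',d)$. Conditionally on this event, $R_\tau$ satisfies the conclusions of Proposition IV.5. In particular $\mathbb EN\sim\Phi(n,d)$.*

*Proof.* Fix the pattern used for freezing. By block invariance, we may multiply the unmarked rows by independent uniform signs. This changes neither the hyperplanes, the norms, nor the marked rows. It turns $R_\tau$ into the set with a uniformly random sign vector.

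For a balanced pattern there are exactly $\Phi(n',d)$ cells. So conditioning on nonemptiness gives a uniform cell and does not bias the arrangement. Unbalanced patterns have probability $o(1)$ and give at most $\Phi(n',d)$ cells. The last claim is the case $J=\emptyset$. ∎

We next find the joint law of the balls for different $\tau$. Assume that $J$ contains at least two neurons of every layer. Mark also a nonempty set $I$ of $k'$ further neurons of the last layer, called *probes*. Now $\sigma'$ is indexed by the neurons outside $J\cup I$, and $\zeta$ takes values in $\mathbb R^{J\cup I}$. The signs of the probes do not affect the frozen rows, which we denote by $a_j^\tau$.

By induction on the layers, the subspace $\{a_i^\tau=0\text{ for all }i\in J\}$ does not depend on $\tau$. Neither do the rows and norms restricted to it. Let $F$ be the set of points of $R_\tau$ at which these $k$ rows vanish. It too does not depend on $\tau$.

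**Proposition IV.7 (Switching Gates).** *We have $\mathbb P(F\ne\emptyset\mid R_\tau\ne\emptyset)\to\rho^k$. Conditionally on $F\neq\emptyset$, the $2^k$ images $\zeta(\widehat R_\tau\setminus\{0\})$ converge jointly in law to the balls with*
$$\text{centre }\big((h_i^{\tau_i})_{i\in J},\,h_I\big)\qquad\text{and squared radius }B+\sum_{i\in J}(h_i^{\tau_i})^2.$$
*Here $B$ is exponential with rate $\lambda$, the vector $h_I$ is standard Gaussian, and $(h_i^+,-h_i^-)$ has law $\mathcal N_{\ell(i)}$. The variable $B$, the vector $h_I$ and the $k$ pairs are independent.*

*Proof.* Let $v_i$ be the column of outgoing weights of $i\in J$, when $\ell(i)<L$. Let $\mathcal G$ be generated by $\sigma'$ and all the other parameters. The rows $a_j^-$, for which all of $J$ is inactive, are $\mathcal G$-measurable, and hence so is $F$. After conditioning on $F\ne\emptyset$, the $v_i$ are therefore still independent Gaussians, independent of $\mathcal G$.

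*Step 1: one $\tau$ at a time.* On a cone of small angular diameter, each denominator of $\zeta$ is constant up to a factor $1+o(1)$ on a transversal section. So the image is within $o_P(1)$ of a convex polytope that meets the same orthants and coordinate subspaces.

A convex set close to a ball contains a slightly smaller concentric ball. By Lemma IV.6, the event $F\ne\emptyset$ thus corresponds in the limit to $|h_J|^2<U$, where $(h_J,h_I)$ is the centre. This event has probability $\rho^k$. Given it, the three variables $h_J$, $h_I$ and $B=U-|h_J|^2$ are independent. Their laws are $N(0,\rho^2\mathrm{Id})$, $N(0,\mathrm{Id})$ and exponential with rate $\lambda$.

Choose a $\mathcal G$-measurable point $x\in F\times\{1\}$. Let $H$ be the affine hyperplane through $x$ that is $|\cdot|_1$-orthogonal to $x$. Let $Q_\tau$ be the image of $\widehat R_\tau\cap H$ under the linear map
$$y\mapsto\big(a_i^\tau(y)/(\kappa(i)|x|_{\ell(i)})\big)_{i\in J\cup I}.$$
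It suffices to identify every subsequential joint limit of these polytopes. Each limit is a ball; write $h_J^\tau$ for the $J$-part of its centre.

The section of $Q_\tau$ on which the $J$-coordinates vanish is the same for all $\tau$. It converges to $\mathbb B(h_I,\sqrt B)$. Hence $h_I$ and $B$ are common to all $\tau$.

*Step 2: an exact supporting hyperplane.* Fix a probe $i_0$. Let $y^*$ maximize $a^-_{i_0}$ over the points of $\widehat R_-\cap H$ at which the rows of $J$ vanish. Linear programming duality gives $\mathcal G$-measurable multipliers with
$$\nu_0a_0+\sum_{j=1}^n\nu_ja_j^-=a^-_{i_0}(y^*)\quad\text{on }H. \tag{5}$$
Here $\nu_0\ge0$ and $\nu_{i_0}=1$. The other probes have $\nu_j=0$, and $\sigma'_j\nu_j\ge0$ for unmarked $j$.

Group the multipliers by layer and backpropagate them through the network with $J$ inactive:
$$\gamma^L=\nu^L,\qquad\gamma^\ell=\nu^\ell+D_\ell W_{\ell+1}^\top\gamma^{\ell+1}.$$
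Then
$$\sum_{j\ge1}\nu_ja_j^-=(\gamma^1)^\top G_1+\sum_{\ell\ge2}\langle\gamma^\ell,b_\ell\rangle\,a_0 .$$

For general $\tau$, put $\nu_i^\tau=\nu_i-\langle v_i,\gamma^{\ell(i)+1}\rangle$ if $i\in J$, $\tau_i=+$ and $\ell(i)<L$. Put $\nu_i^\tau=\nu_i$ otherwise. Backpropagating $\nu^\tau$ through the gates $\tau$ produces exactly the same vectors $\gamma^\ell$. So (5) also holds with $\nu^\tau$ and $a^\tau$ on the left. Dropping the nonnegative terms gives
$$a_{i_0}^\tau(y)+\sum_{i\in J}\nu_i^\tau a_i^\tau(y)\le a^-_{i_0}(y^*)\quad\text{on }\widehat R_\tau\cap H,$$
with equality at $y^*$.

This inequality gives an outer normal to $Q_\tau$ at the image of $y^*$. Scale it so that its $i_0$-coordinate is $1$. Its coordinate at a neuron $i\in J$ of layer $\ell$ is then
$$t_i\quad\text{if }\tau_i=-,\qquad\qquad\kappa_\ell(t_i-s_\ell Z_i)\quad\text{if }\tau_i=+, \tag{6}$$
where
$$t_i=\nu_i\frac{|x|_\ell}{|x|_L},\qquad s_\ell=\sqrt{\frac2{m_\ell}}\;|\gamma^{\ell+1}|\,\frac{|x|_\ell}{|x|_L}\quad(\ell<L),\qquad s_L=0.$$
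The numbers $t_i$ and $s_\ell$ are $\mathcal G$-measurable. The $Z_i$ are independent standard Gaussians, independent of $\mathcal G$.

*Step 3: the joint law.* Pass to an almost surely convergent representation of the subsequence, including the $Z_i$. The image of $y^*$ tends to the point of the common section with largest $i_0$-coordinate. Outer normals of convergent convex sets accumulate only at outer normals of the limit. Since $B>0$, it follows that (6) converges to $-h_i^\tau/\sqrt B$.

Consequently $h_i^\tau$ depends only on $\tau_i$, the numbers $s_\ell$ converge, and
$$h_i^+=\kappa_\ell h_i^-+S_\ell Z_i,\qquad S_\ell=\kappa_\ell\sqrt B\,\lim s_\ell .$$
The $Z_i$ are independent of the collection $\big(B,h_I,(h_i^-),(S_\ell)\big)$, which is a limit of $\mathcal G$-measurable variables.

Take two neurons $i,j\in J$ of layer $\ell$, and put $\Delta_i=(h_i^+)^2-\kappa_\ell^2(h_i^-)^2$. Given that collection, $\Delta_i$ and $\Delta_j$ are independent with mean $S_\ell^2$. By Step 1, each of the four pairs $(h_i^\pm,h_j^\pm)$ consists of independent $N(0,\rho^2)$ variables. Therefore
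$$\mathbb ES_\ell^2=\mathbb E\Delta_i=\rho^2(1-\kappa_\ell^2),\qquad\mathbb ES_\ell^4=\mathbb E\Delta_i\Delta_j=\rho^4(1-\kappa_\ell^2)^2.$$
So $S_\ell^2$ is the constant $\rho^2(1-\kappa_\ell^2)$, which gives the stated law. ∎

**Theorem IV.8 (Local Limit of the RTG).** *Let $J$ consist of $k$ neurons in prescribed layers, and let $\sigma$ be a typical node. Consider the family of disjoint pairs $S_0,S_1\subset J$ for which setting $\sigma$ to zero on $S_0$ and reversing it on $S_1$ gives a realized vector. This random family converges in law to*
$$\Big\{(S_0,S_1):\ \sum_{i\in S_0\cup S_1}X_i<U+\sum_{i\in S_1}Y_i\Big\},$$
*with $U$ and $(X_i,Y_i)$ as in Definition III.4.*

*Proof.* Enlarging $J$ only strengthens the claim, so assume that it has at least two neurons in each layer. Add $k'$ probes. We first compute the contribution of the nodes whose unmarked pattern has $F\neq\emptyset$, and then let $k'$ grow.

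By Lemma IV.6 and Proposition IV.7, the expected number of such unmarked patterns, divided by $\mathbb EN$, tends to
$$\rho^k\lim\frac{\Phi(n-k-k',d)}{\Phi(n,d)}=\rho^k(1-\alpha)^{k+k'}=\alpha^k(1-\alpha)^{k'}.$$

Let $\tau\in\{-,0,+\}^J$ and $\omega\in\{\pm\}^I$. Replace the zeros of $\tau$ by arbitrary signs, and consider the corresponding polytope. The vector $(\sigma',\tau,\omega)$ is realized if the relatively open orthant $(\tau,\omega)$ meets the interior of that polytope, and is not realized if it misses the polytope.

In the limit, we compare the squared distance from the centre to the orthant with the squared radius. Ties have probability zero. The criterion becomes
$$B'+\sum_{i:\,\tau_i\ne0}\big((\tau_ih_i^{\tau_i})_+\big)^2>0,\qquad B'=B-\sum_{i\in I:\ \omega_ih_i<0}h_i^2. \tag{7}$$
The variable $B'$ is independent of the pairs $(h_i^+,h_i^-)$.

As $\omega$ varies, the set $\{i\in I:\omega_ih_i<0\}$ runs through all subsets of $I$. Sum the law of $B'$ over $\omega$, and multiply by $(1-\alpha)^{k'}$. The resulting measure has density at $b\in\mathbb R$ equal to
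$$(1-\alpha)^{k'}\sum_j\binom{k'}j\,\mathbb E\big[\lambda e^{-\lambda(b+\chi_j^2)};\ b+\chi_j^2>0\big]=\lambda e^{-\lambda b}\sum_j\binom{k'}j\alpha^j(1-\alpha)^{k'-j}\,\mathbb P(\rho^2\chi_j^2>-b).$$
The last sum increases to $1$ as $k'\to\infty$.

Now let $\tau\in\{\pm\}^J$ be the signs of the node itself. Put
$$u_i=\tau_ih_i^{\tau_i},\qquad u_i'=-\tau_ih_i^{-\tau_i},$$
and define $X_i,Y_i$ from them. The pair $(u_i,u_i')$ has law $\mathcal N_{\ell(i)}$ for either sign. Summing over $\tau$ and letting $k'\to\infty$ gives the measure
$$(2\alpha)^k\,\lambda e^{-\lambda b}\,db\ \prod_{i\in J}\mathcal N_{\ell(i)}(du_i,du_i')\quad\text{on }\Big\{b+\sum_iX_i>0\Big\}.$$
Substitute $U=b+\sum_iX_i$. By (2), this measure becomes the probability law of Definition III.4, and (7) becomes (1).

So the lower limit of the $\mathbb P^\circ$-probability of each possible family is at least its probability in the budget model. There are finitely many families, and both sets of probabilities sum to one. Hence each probability converges. ∎

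*Interpretation.* A neuron pays $X_i$ to reach its switching surface and recovers $Y_i$ on the other side. The edges at a node are independent only after conditioning on the budget.

*Usefulness.* The theorem reduces any statistic involving boundedly many neurons to a finite-dimensional integral. Two examples follow.

### C. Degrees, walks and depth

Put
$$\mathsf D(t)=\mathbb P(X<t)=\alpha+(1-\alpha)\operatorname{erf}\sqrt{t/2},\qquad t>0.$$
The *flip walk* chooses a uniform neuron at each step, and crosses the corresponding edge if it exists.

**Corollary IV.9 (Degrees and Spectrum).**

1. *Start the flip walk $(\sigma_t)$ at a typical node. The finite-dimensional laws of $(\deg\sigma_t/n)$ converge to those of $(\mathsf D(U_t))$, where*
$$U_0=U,\qquad U_{t+1}=U_t+(Y-X)\,\mathbf 1\{X<U_t\}.$$
*Each step uses a fresh pair $(X,Y)$, taken from layer $\ell$ with probability $\alpha\mu_\ell$.*
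2. *The empirical law of $\deg/n$ over all nodes converges in $\mathbb P^\circ$-probability to the law of $\mathsf D(U)$. So does the empirical law of the eigenvalues of $n^{-1}$ times the combinatorial Laplacian. For $L=1$ this is convergence in probability for the ordinary random network.*

*Proof.* (1) Neurons of a layer are exchangeable, so Theorem IV.8 applies to randomly chosen neurons. Apply it to those chosen by the walk, together with $q$ further uniform neurons. W.h.p. all are distinct.

The fraction of the $q$ extra neurons that give an edge at $\sigma_t$ differs from $\deg\sigma_t/n$ by at most $q^{-1/2}$ in $L^2$. In the budget model, such a neuron gives an edge exactly when $X<U_t$. There the fraction differs from $\mathsf D(U_t)$ by at most $q^{-1/2}$ in $L^2$. Let $q\to\infty$.

(2) In every network the flip walk preserves the uniform law on nodes. Hence $(U_t)$ is stationary. It is also ergodic. Indeed, last-layer neurons with $u<0$ give upward jumps with positive density on $(0,\infty)$. So every invariant set of positive measure contains almost all of a half-line, and two such sets cannot be disjoint.

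Let $\varphi$ be bounded and continuous. Given the network, the expected time average of $\varphi(\deg\sigma_t/n)$ is the average $\bar\varphi$ over all nodes. Jensen's inequality and part (1) give
$$\limsup_{d\to\infty}\mathbb E^\circ\big|\bar\varphi-\mathbb E\varphi(\mathsf D(U))\big|\le\mathbb E\Big|\frac1T\sum_{t<T}\varphi(\mathsf D(U_t))-\mathbb E\varphi(\mathsf D(U))\Big|.$$
The right side tends to zero as $T\to\infty$.

Finally, the adjacency matrix has squared Frobenius norm at most $nN$. By the Hoffman–Wielandt inequality, the ordered Laplacian eigenvalues and the ordered degrees, both divided by $n$, have mean squared difference at most $1/n$. ∎

*Implication.* A binomial degree divided by $n$ concentrates, whereas $\mathsf D(U)$ has a density on all of $(\alpha,1)$. So the binomial law proposed in [1] fails already for one hidden layer.

**Corollary IV.10 (Edges Detect Depth).** *Fix a neuron of layer $\ell$, and put $\vartheta=\arccos\kappa_\ell$.*

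1. *The probability that it gives an edge at a typical node tends to $2\alpha$. Given this event, the degrees of the two endpoints, divided by $n$, converge in law to*
$$\big(\mathsf D(B+(u_+)^2),\ \mathsf D(B+(u'_+)^2)\big).$$
*Here $(u,u')$ has law $\mathcal N_\ell$, and $B$ is an independent exponential variable with rate $\lambda$. The two limits are equal with probability $\vartheta/2\pi$.*
2. *The probability that reversing this neuron gives a node, adjacent or not, tends to*
$$2\alpha\Big[1-\frac{\vartheta}{2\pi}+\frac{\arctan(\rho\tan(\vartheta/2))}{\pi\rho}\Big].$$
*This exceeds $2\alpha$ exactly when $\ell<L$.*

*Proof.* (1) The edge exists when $B=U-X>0$. By (2), on this event $(B,u,u')$ has measure $2\alpha\,\lambda e^{-\lambda B}dB\otimes\mathcal N_\ell$. The budgets of the endpoints are $B+X$ and $B+Y$, and the degrees follow as in Corollary IV.9. Up to a null event, the limits agree exactly when $u,u'<0$. This event is a wedge of angle $\vartheta$ for an isotropic planar Gaussian.

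(2) By (2),
$$\mathbb P(X<U+Y)=2\alpha\,\mathbb E_{\mathcal N_\ell}\,e^{\lambda\min(X,Y)}.$$
The minimum vanishes outside a wedge of angle $\vartheta$. Inside it, the minimum is $\rho^2\chi_2^2\sin^2\psi$, where $\psi\le\vartheta/2$ is the angle to the nearer side. The last expectation is therefore
$$1-\frac\vartheta{2\pi}+\frac1\pi\int_0^{\vartheta/2}\frac{d\psi}{\cos^2\psi+\rho^2\sin^2\psi}.$$
Evaluating the integral gives the formula. The integrand exceeds $1$ for $\psi>0$, which gives the strict inequality. ∎

*Implication.* Networks with the same ratio $d/n$ have the same limiting degree law, but their edges can differ. With two layers of width $3d$, about $11\%$ of first-layer edges join nodes of asymptotically equal degree. With one layer of width $6d$, the fraction is zero.

## V. Consistency Checks

We ran no experiments. The limit can be compared with two earlier findings.

*Face numbers.* By (1), the probability that $k$ given neurons define a face of a typical region tends to
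$$(\mathbb Ee^{-\lambda X})^k=(\alpha+(1-\alpha)\rho)^k=(2\alpha)^k.$$
For $L=1$ this is the limit of Hug and Schneider [11]. The case $k=1$ gives Cover's mean degree $2d$ [9].

*Shape of the degree law.* As $\alpha\to0$, the limiting law of $\deg/d-1$ has tail $e^{-\pi t^2/4}$. The corresponding degree distribution is skewed to the right, with mean $2d$ and mode about $1.80d$. This agrees qualitatively with the observations of [6], although those concern trained networks.

## VI. Conclusion

In high dimension, the neighbourhood of a typical linear region is governed by one budget and an independent cost and refund for each neuron. The law at a single node depends only on the ratio of inputs to neurons. Depth changes the correlation between the two sides of a switching surface, through the explicit coefficients $\kappa_\ell$.

Two questions remain open. The first is the local limit for deep networks without weighting by the number of regions, where the constants may be different. The second is whether the RTG has constant edge expansion in this regime, which a local limit cannot decide.

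## VII. Broader Impact

The results are mathematical, and we foresee no direct societal risk. Corollary IV.10 gives one practical caution: in a deep network, two activation patterns at Hamming distance one need not belong to adjacent regions.
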